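\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A SHARP VARIATION ESTIMATE FOR VISCOSITY SELECTION]
{A SHARP VARIATION ESTIMATE FOR VISCOSITY SELECTION BY THE REGULARIZED NEWTON DYNAMIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi$ be a closed convex proper function on a real Hilbert space, with at least one minimizer, and let $\lambda>0$. When the control $\eps$ decreases to zero and is not integrable, the trajectories of
\[
v(t)\in\partial\Phi(x(t)),\qquad \lambda\dot x(t)+\dot v(t)+v(t)+\eps(t)x(t)=0
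\]
converge to the minimizer of least norm. The growth condition $-k\eps^2\le\dot\eps$, under which this selection property was first obtained, is not needed for convergence. We show that it decides how much a trajectory can fluctuate on its way to the limit. If $\kappa\in[0,+\infty]$ is the integrated version of the constant $\lambda k$, then the worst-case quadratic variation of a normalized trajectory is comparable to $1+\sqrt\kappa$, with absolute constants. When $\kappa=+\infty$, as for a control of order $1/(t\log t)$, some trajectory has infinite $p$-variation for every $p$. We then replace $\partial\Phi$ by a maximal monotone operator. For regular controls, with $k=\lim(-\dot\eps/\eps^2)$, all trajectories have finite $p$-variation if and only if $p\ge2$ and $p>\lambda k$.
\end{abstract}

\maketitle

\section{Introduction}

In what follows $\HH$ is a real Hilbert space, $\lambda>0$ is fixed, and $\mu=1/\lambda$. We are given a maximal monotone operator $A$ on $\HH$ which has a zero, and $x^*$ is its zero of least norm. The main case is $A=\partial\Phi$, with $\Phi$ closed, convex and proper. We study the system
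\begin{equation}\label{RN}
v(t)\in A(x(t)),\qquad \lambda\dot x(t)+\dot v(t)+v(t)+\eps(t)x(t)=0 .
\end{equation}

For $\eps=0$ this is the regularized Newton dynamic of Attouch and Svaiter \cite{AS}. The Tikhonov term was added by Abbas \cite{Ab}, who proved for $A=\partial\Phi$ that a slowly vanishing control selects $x^*$. That proof rests on a theorem of Attouch and Czarnecki \cite{AC}, and inherits from it an integrability condition on $\Phi^*$ together with the growth condition
\begin{equation}\label{growth}
-k\eps^2\le\dot\eps\le0 .
\end{equation}
Section 4 of \cite{Ab} contains a second system, which converges strongly without either condition, by the results of \cite{Re} and \cite{CPS}. But the two systems differ only by a change of time and of control (see Section \ref{sec:slow}). So neither condition is needed for convergence, and we are led to the following question.

\smallskip
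\emph{Is there a property of the trajectories of \eqref{RN} for which the growth condition is really required, and what does the constant $k$ measure?}
\smallskip

The answer involves the $p$-variation of a curve $w$ on an interval $I$,
\[
V_p(w;I)=\sup\Big\{\Big(\sum_j\|w(t_{j+1})-w(t_j)\|^p\Big)^{1/p}:\ t_0<\dots<t_J\ \text{in } I\Big\},\qquad 1\le p<+\infty .
\]
We omit $I$ when $I=[0,+\infty[$. No rate of convergence of $x(t)$ to $x^*$ holds for all $\Phi$. A bound on $V_p(x)$ is a substitute for such a rate, since the trajectory can make at most $(V_p(x)/\delta)^p$ successive displacements of size $\delta$.

Normalize by $R=\|x(0)+\mu v(0)\|+\|x^*\|$. To each control we attach a number $\kappa\in[0,+\infty]$, which is an integrated version of $\lambda k$ (Definition \ref{def:kappa}). Our main result, Theorem \ref{thm:main}, states that for every nonincreasing slow control
\[
\frac{1+\sqrt\kappa}{4000}\ \le\ \sup\frac{V_2(x)^2}{R^2}\ \le\ 120\,(1+\sqrt\kappa),
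\]
the supremum being taken over all $\HH$, all $\Phi$ and all trajectories. There is no intermediate regime: if $\kappa=+\infty$, a single trajectory can have infinite $p$-variation for every $p$. For general monotone operators the role of $k$ changes, and it enters the exponent. For regular controls, with $k=\lim(-\dot\eps/\eps^2)$, Theorem \ref{thm:crit} shows that the admissible exponents are exactly those with
\[
p\ge2\quad\text{and}\quad p>\lambda k .
\]

The closest earlier results are of three kinds. Bo\c t and Nguyen \cite{BN} give decay rates, as fast as $O(1/t)$, for the velocity and the residual of Tikhonov regularized monotone flows. These rates are not integrable, and do not bound any $V_p$. Rates of metastability are known for Halpern and Tikhonov type iterations \cite{Ko}, \cite{Kor}, \cite{DP}, and for quasi-Fej\'er monotone flows \cite{FP}. Uniform metastability is strictly weaker than a uniform bound on the number of displacements, see \cite[Section 5]{AR}. Finally, Jones, Ostrovskii and Rosenblatt \cite{JOR} bounded the quadratic variation of the ergodic means of a \emph{linear} contraction, and Avigad and Rute \cite{AR} obtained versions in uniformly convex spaces. For $\eps(t)$ of order $\lambda/t$, Theorem \ref{thm:crit} gives a nonlinear counterpart of their inequality in continuous time. We know of no earlier characterization of the controls for which such an inequality holds, nor of the sharp dependence on the control.

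Our method is to measure time by $\mu\int\eps$, as in \cite{AC}, and to separate long from short increments, as is customary in ergodic theory. Long increments are compared with those of the Tikhonov path. Short increments are handled by a weighted energy estimate whose constant does not depend on the control. The lower bound comes from a quantitative form of Baillon's counterexample \cite{Ba}, placed in an interval on which the control drops sharply.

Section 2 sets up the change of time and three elementary lemmas. Section 3 treats convex functions, and Section 4 monotone operators. Section 5 lists what remains open.

\section{Trajectories and their variation}

\subsection{Definition of the controls}

A \emph{trajectory} is a pair $(x,v)$ of locally absolutely continuous functions on $[0,+\infty[$ which satisfies the inclusion in \eqref{RN} everywhere and the equation almost everywhere.

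\begin{defn}\label{def:kappa}
A \emph{slow control} is a nonincreasing $C^1$ function $\eps:[0,+\infty[\,\to\,]0,\lambda/2]$ such that $\eps(t)\to0$ and $\int_0^{+\infty}\eps=+\infty$. We extend it by $\eps(t)=\lambda/2$ for $t<0$, and set
\[
\kappa=\sup\Big\{\log\frac{\eps(t)}{\eps(t')}:\ t\le t',\ \int_t^{t'}\eps\le\lambda\Big\}.
\]
\end{defn}

The bound $\lambda/2$ only fixes the origin of time. From now on $\eps$ is a slow control. Condition \eqref{growth} says that $\log\eps$ is a Lipschitz function of $\int_0^t\eps$, and it gives
\[
\kappa\le\lambda k+\log\frac{\lambda}{2\eps(0)} .
\]
The condition $\kappa<+\infty$ is the same Lipschitz property, imposed only at unit scale.

\subsection{Equivalent formulation in slow time}\label{sec:slow}

Put $G=I-(I+\mu A)^{-1}$. This map is monotone and nonexpansive, and has the same zeros as $A$. As in \cite{AS} and \cite{Ab}, let $y=x+\mu v$. The inclusion in \eqref{RN} means that $x=y-G(y)$ and $\mu v=G(y)$, and the equation becomes
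\[
\dot y+(1-\mu\eps)G(y)+\mu\eps\,y=0 .
\]
By the Cauchy--Lipschitz theorem, each value of $y(0)$ determines exactly one trajectory. Take $s=\mu\int_0^t\eps$ as the new time, and write a prime for $d/ds$. We obtain
\begin{equation}\label{pen}
y'+y+\beta(s)G(y)=0,\qquad \beta=\frac\lambda\eps-1 .
\end{equation}
The second system of \cite{Ab} reads $\dot y+G(y)+\eps y=0$. It also takes the form \eqref{pen}, with $s=\int_0^t\eps$ and $\beta=1/\eps$.

Variations do not depend on the parametrization, so we regard $x,v,y$ as functions of $s$. Since $G$ and $I-G$ are nonexpansive,
\begin{equation}\label{xy}
V_p(x)\le V_p(y),\qquad \mu V_p(v)\le V_p(y).
\end{equation}
The function $\beta$ is nondecreasing on $\RR$, equals $1$ for $s<0$, is $C^1$ on $[0,+\infty[$, and tends to $+\infty$. Set
\[
\gamma=\frac{\beta'}{\beta}\quad(s\ge0),\qquad \bar\kappa=\sup_{s\in\RR}\log\frac{\beta(s+1)}{\beta(s)} .
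\]
For $1\le a\le b$ we have $\frac{1+b}{1+a}\le\frac ba\le2\frac{1+b}{1+a}$. Hence $\kappa\le\bar\kappa\le\kappa+\log2$.

By the monotonicity of $G$, two solutions of \eqref{pen} satisfy
\begin{equation}\label{contr}
\|w_1(s)-w_2(s)\|\le e^{r-s}\|w_1(r)-w_2(r)\|\qquad(r\le s),
\end{equation}
and every solution satisfies $\|w-x^*\|'\le-\|w-x^*\|+\|x^*\|$. So the closed ball with center $x^*$ and radius $R=\|y(0)\|+\|x^*\|$ is invariant. In particular $\|y\|\le2R$.

\subsection{The Tikhonov path and the long increments}

For $b>0$ let $z_b$ be the solution of $z_b+bG(z_b)=0$. It is classical that $z_b\to x^*$ strongly as $b\to+\infty$, see \cite[Chapter 23]{BC}. We write
\[
z(s)=z_{\beta(s)},\qquad \rho(s)=\|z(s)\|^2,\qquad I_n=[n,n+1].
\]
The next lemma is also classical.

\begin{lem}\label{lem:path}
For $0<a<b$,
\begin{equation}\label{path}
\|z_b\|^2+\|z_b-x^*\|^2\le\|x^*\|^2,\qquad
\|z_b-z_a\|^2\le\frac{b-a}{b+a}\big(\|z_b\|^2-\|z_a\|^2\big).
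\end{equation}
Consequently $\rho$ is nondecreasing, $\rho\le R^2$, and $V_2(z)\le R$. Moreover $z$ is locally Lipschitz continuous on $[0,+\infty[$, with $\|z'\|^2\le\gamma\rho'/2$ almost everywhere.
\end{lem}

\begin{proof}
Monotonicity gives $\langle z_b,z_b-x^*\rangle\le0$ and $\langle bz_a-az_b,z_b-z_a\rangle\ge0$. Expanding these gives \eqref{path}. Since $\|z_b\|^2-\|z_a\|^2\le2R\|z_b-z_a\|$, we get $\|z_b-z_a\|\le2R(b-a)/(b+a)$, whence the Lipschitz property. The bound on $z'$ follows by taking difference quotients in \eqref{path}.
\end{proof}

\begin{lem}\label{lem:split}
Let $a_n=\sup_{I_n}\|y-z\|$, and let $\omega_n$ be the diameter of $y(I_n)$. Suppose that $\sum_{n\ge0}a_n^2\le S^2$. Then, for every $p\ge2$,
\[
\sum_{n\ge0}\omega_n^2\le(R+2S)^2,\qquad V_p(y)^p\le(R+2S)^p+\sum_{n\ge0}V_p(y;I_n)^p .
\]
\end{lem}

\begin{proof}
The first inequality follows from $\omega_n\le2a_n+(\rho(n+1)-\rho(n))^{1/2}$. For the second, take $s_0<\dots<s_J$ and put $n_j=\lfloor s_j\rfloor$. The indices with $n_j=n_{j+1}$ contribute at most $\sum_nV_p(y;I_n)^p$. On the remaining indices the maps $j\mapsto n_j$ and $j\mapsto n_{j+1}$ are injective, and
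\[
\|y(s_{j+1})-y(s_j)\|\le\|z(s_{j+1})-z(s_j)\|+a_{n_j}+a_{n_{j+1}} .
\]
So these increments have $\ell^2$ norm, and hence $\ell^p$ norm, at most $R+2S$.
\end{proof}

The last lemma turns the failure of a uniform bound into a single counterexample.

\begin{lem}\label{lem:sum}
For $j\ge1$ let $(x_j,v_j)$ be a trajectory for an operator $A_j$ on $\HH_j$, with the same control, such that $y_j(0)=0$ and $\|x_j^*\|\le1$. Then there is a maximal monotone operator $A$ which has a zero, and a trajectory for $A$, such that $V_p(x)\ge2^{-j}V_p(x_j)$ for all $j$ and $p$. If every $A_j$ is a subdifferential, so is $A$.
\end{lem}

\begin{proof}
On the Hilbert sum $\HH=\bigoplus\HH_j$ set $A(w)=\{\zeta\in\HH:\ \zeta_j\in2^{-j}A_j(2^jw_j)\text{ for all }j\}$. This operator is monotone and vanishes at $(2^{-j}x_j^*)_j$. The coordinatewise resolvent fixes that point and is nonexpansive in each coordinate, so it maps $\HH$ into $\HH$. Hence $A$ is maximal. Its trajectory with $y(0)=0$ has $x=(2^{-j}x_j)_j$.

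If $A_j=\partial\Phi_j$ with $\min\Phi_j=0$, let $\Phi(w)=\sum_j4^{-j}\Phi_j(2^jw_j)$. This function is closed, convex and proper. Summing the subgradient inequalities gives $A\subset\partial\Phi$, and equality follows from maximality.
\end{proof}

\section{Quadratic variation and the growth condition}

In this section $A=\partial\Phi$. Then $G=\nabla\Theta$, where $\Theta=\mu(\Phi_\mu-\min\Phi)$ and $\Phi_\mu$ is the Moreau envelope. We have $0\le\Theta(w)\le\frac12\|w-x^*\|^2$. Put
\[
f_b=\tfrac12\|\cdot\|^2+b\,\Theta,\qquad m(b)=\min f_b=f_b(z_b),
\]
so that \eqref{pen} reads $y'=-\nabla f_{\beta(s)}(y)$. Clearly $0\le m(b)\le f_b(x^*)\le R^2/2$. For $a<b$,
\[
(b-a)\Theta(z_b)\le m(b)-m(a)\le(b-a)\Theta(z_a),
\]
so $m$ is nondecreasing and of class $C^1$. Finally set
\[
M(s)=m(\beta(s)),\qquad W(s)=f_{\beta(s)}(y(s))-M(s)\ge0 .
\]

\subsection{Preliminary results}

The next two estimates hold for every slow control, with no growth condition.

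\begin{lem}\label{lem:track}
We have $\sum_{n\ge0}a_n^2\le16R^2$ and $\int_0^{+\infty}W\,ds\le R^2$. In particular $y$ and $x$ converge strongly to $x^*$.
\end{lem}

\begin{proof}
Fix $r\ge0$ and let $h(s)=\frac12\|y(s)-z(r)\|^2$. For $0\le s\le r$, the strong convexity of $f_{\beta(s)}$ and the inequality $f_{\beta(s)}\le f_{\beta(r)}$ give
\[
h'(s)+h(s)+W(s)\le f_{\beta(s)}(z(r))-M(s)\le M(r)-M(s).
\]
Multiply by $e^{s-r}$ and integrate over $[0,r]$. Using $h(0)\le R^2/2$ and Fubini's theorem, we find
\begin{equation}\label{H}
\frac12\|y(r)-z(r)\|^2+\int_0^re^{s-r}W(s)\,ds\le H(r):=\frac{R^2}2e^{-r}+\int_0^re^{s-r}M'(s)\,ds .
\end{equation}
Now $\int_0^{+\infty}H\le R^2$, so integrating \eqref{H} in $r$ gives the bound on $W$. Since $e^rH(r)$ is nondecreasing, $\sup_{I_n}H\le e^2\int_{I_{n+1}}H$. Hence $\sum a_n^2\le2e^2R^2\le16R^2$. The last assertion follows from $z(s)\to x^*$ and $G(x^*)=0$.
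\end{proof}

The energy $\int\|y'\|^2ds$ is sensitive to sudden increases of $\beta$. We therefore weight it by $B/\beta$, where $B$ is the following average of the past values of $\beta$:
\[
B(s)=\int_0^{+\infty}e^{-r}\beta(s-r)\,dr,\qquad B(0)=1,\qquad B'=\beta-B\ge0 .
\]

\begin{lem}\label{lem:energy}
We have $\displaystyle\int_0^{+\infty}\frac B\beta\,\|y'\|^2\,ds\le8R^2$.
\end{lem}

\begin{proof}
Let $q=\beta-B/2$ and $Q=BW/q\ge0$. Note that $B\le\beta\le2q$ and $0\le B'\le q\le\beta$. We have $W'\le-\|y'\|^2+\beta'\Theta(y)$ and $q'=\beta'-B'/2$. Therefore
\[
Q'+\frac Bq\|y'\|^2\le\Big(\frac{B'}q+\frac{BB'}{2q^2}\Big)W+\frac{B\beta'}{q^2}\big(q\,\Theta(y)-W\big).
\]
The coefficient of $W$ in the first term on the right is at most $2$. In the second term,
\[
q\,\Theta(y)=f_\beta(y)-f_{B/2}(y)\le W+m(\beta)-m(B/2).
\]
It follows that
\begin{equation}\label{Q}
Q'+\frac B\beta\|y'\|^2\le2W+\frac{4B\beta'}{\beta^2}\int_{B/2}^{\beta}dm(b).
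\end{equation}
By Fubini's theorem, the integral of the last term over $s\ge0$ equals
\[
\int_0^{+\infty}\Big(\int_{\{B/2\le b\le\beta\}}\frac{4B\beta'}{\beta^2}\,ds\Big)dm(b)
\le\int_0^{+\infty}8b\Big(\int_{\{\beta\ge b\}}\frac{\beta'}{\beta^2}\,ds\Big)dm(b)
\le8\int_0^{+\infty}dm\le4R^2 .
\]
Also $Q(0)\le2f_{\beta(0)}(y(0))/\beta(0)\le2R^2$. Integrate \eqref{Q} and use Lemma \ref{lem:track}.
\end{proof}

\subsection{Trajectories with many displacements}

We need a convex gradient curve which makes $N$ large displacements within a controlled time. We build it on the curve of translated Gaussians. Bauschke and Tung \cite{BT} used that curve to construct firmly nonexpansive maps whose iterates do not converge strongly. Their maps are not proximal mappings, whereas we need a potential.

\begin{lem}\label{lem:baillon}
For each integer $N\ge1$ there is a convex, $\sqrt2$-Lipschitz function $F\ge0$ on $L^2(\RR)$, vanishing at a point of norm $1$, with the following property. The solution of $du/d\tau\in-\partial F(u)$, $u(0)=0$, satisfies $\int_0^{+\infty}\|du/d\tau\|^2d\tau\le1$, and there are times $0=\tau_0<\dots<\tau_N\le e^{N^2}$ such that $\|u(\tau_{j+1})-u(\tau_j)\|\ge1/4$ for $0\le j<N$.
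\end{lem}

\begin{proof}
Let $\xi(\theta)$ be the function $r\mapsto(2/\pi)^{1/4}e^{-(r-\theta)^2}$, and let $\partial\xi$ denote the derivative with respect to $\theta$. Then $\langle\xi(\phi),\xi(\theta)\rangle=e^{-(\phi-\theta)^2/2}$, so $\xi(\theta)$ and $\partial\xi(\theta)$ are orthonormal. Define
\[
g(\phi)=e^{-N\phi}\Big(\frac1N\xi(\phi)-\partial\xi(\phi)\Big),\qquad
F(w)=\sup_{\phi\ge0}\,\langle g(\phi),w+\xi(0)\rangle .
\]
Since $\|g(\phi)\|\le\sqrt2e^{-N\phi}$, the function $F$ is convex, $\sqrt2$-Lipschitz and nonnegative. It vanishes at $-\xi(0)$. With $d=\phi-\theta$,
\[
\langle g(\phi),\xi(\theta)\rangle=\frac{e^{-N\theta}}N\,(1+Nd)\,e^{-Nd}\,e^{-d^2/2}\le\frac{e^{-N\theta}}N,
\]
with equality for $\phi=\theta$. So $g(\theta)\in\partial F(w(\theta))$ for $\theta\ge0$, where $w(\theta)=e^{-\theta/N}\xi(\theta)-\xi(0)$.

We have $dw/d\theta=-e^{(N-1/N)\theta}g(\theta)$. Hence the solution is given by $u(\tau(\theta))=w(\theta)$, where $\tau(\theta)=\int_0^\theta e^{(N-1/N)\phi}d\phi$. Its energy is $\int_0^{+\infty}(1+N^{-2})e^{-(N+1/N)\theta}d\theta=1/N$.

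Take $\tau_j=\tau(j)$, so that $\tau_N\le e^{N^2}$. The norm of $w(j+1)-w(j)$ is at least the distance from $e^{-j/N}\xi(j)$ to the line $\RR\,\xi(j+1)$. For $j<N$ this distance is at least $e^{-1}\sqrt{1-e^{-1}}>1/4$.
\end{proof}

\begin{lem}\label{lem:jumps}
Let $N\ge1$ be an integer with $3400N^2<\kappa$. There is a continuous convex function $\Phi$ on $L^2(\RR)$, with $\|x^*\|\le1$, whose trajectory with $y(0)=0$ satisfies $\|x(s_{j+1})-x(s_j)\|\ge1/8$, $0\le j<N$, for some times $s_0<\dots<s_N$.
\end{lem}

\begin{proof}
Let $\delta=1/200$. We have $\bar\kappa>200(N^2+16)$ and $e^{16}>\delta^{-3}$. Cutting a suitable unit interval into $200$ equal parts, we find $r_0\in\RR$ such that
\[
\beta(r_0+\delta)\ge\delta^{-3}e^{N^2}\beta(r_0).
\]
Put $r_1=\max(r_0,0)$ and $\eta=\delta^2/\beta(r_0)\le\delta^2$. Take $\Phi=\lambda\eta F$, with $F$ as in Lemma \ref{lem:baillon}, and $y(0)=0$. Then $R=\|x^*\|\le1$ and $\|y\|\le2$. Moreover
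\[
y'+y+\eta\beta\zeta=0,\qquad y=x+\eta\zeta,\qquad \zeta\in\partial F(x),\qquad\|\zeta\|\le\sqrt2 .
\]
On $[0,r_1[$ we have $\eta\beta\le\delta^2$, so $\|y(r_1)\|\le\sqrt2\,\delta^2$.

On $J=[r_1,r_1+2\delta]$ we compare $y$ with $\tilde u(s)=u\big(\eta\int_{r_1}^s\beta\big)$. Since $\eta\int_J\beta\ge\eta\delta\beta(r_0+\delta)\ge e^{N^2}$, the curve $\tilde u$ passes through $u(\tau_0),\dots,u(\tau_N)$ at some times $s_0<\dots<s_N$ in $J$. It satisfies
\[
\tilde u'=-\eta\beta\tilde\zeta,\qquad\tilde\zeta\in\partial F(\tilde u),\qquad\int_J\eta\beta\|\tilde\zeta\|^2ds\le1 .
\]
By the monotonicity of $\partial F$,
\begin{align*}
\frac12\frac d{ds}\|y-\tilde u\|^2&=-\langle y,y-\tilde u\rangle-\eta\beta\langle\zeta-\tilde\zeta,\,x-\tilde u+\eta\zeta\rangle\\
&\le2\|y-\tilde u\|+\eta^2\beta\langle\tilde\zeta-\zeta,\zeta\rangle
\le2\|y-\tilde u\|+\tfrac14\eta^2\beta\|\tilde\zeta\|^2 .
\end{align*}
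Thus $E=\max_J\|y-\tilde u\|$ satisfies $E^2\le2\delta^4+8\delta E+\eta/2\le8\delta E+\delta^2$, which gives $E\le9\delta$. So $\|x-\tilde u\|\le10\delta=1/20$ on $J$, and each displacement of $x$ is at least $1/4-1/10>1/8$.
\end{proof}

\subsection{The sharp estimate}

We can now answer the question of the introduction. Let $K(\eps)\in[0,+\infty]$ be the supremum of $V_2(x)^2/R^2$ over all Hilbert spaces, all closed convex proper functions $\Phi$ having a minimizer, and all trajectories with $R>0$.

\begin{thm}\label{thm:main}
Let $\eps$ be a slow control. Then
\[
\frac{1+\sqrt\kappa}{4000}\le K(\eps)\le120\,(1+\sqrt\kappa).
\]
More precisely:
\begin{itemize}
\item[(i)] If $\kappa<+\infty$, then for every $\Phi$ and every trajectory, each of $V_2(x)^2$, $V_2(\mu v)^2$ and $V_2(y)^2$ is at most $120(1+\sqrt\kappa)R^2$.
\item[(ii)] If $\kappa=+\infty$, then trajectories with $R\le1$ can make arbitrarily many successive displacements of size at least $1/8$. Moreover there are a function $\Phi$ and a trajectory such that $V_p(x)=+\infty$ for every $p$.
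\end{itemize}
\end{thm}

\begin{proof}
(i) The definition of $B$ gives $B(s+1)\le e^{\bar\kappa}B(s)$. Since $\beta=B+B'$,
\[
\int_{I_n}\frac\beta B\,ds=1+\log\frac{B(n+1)}{B(n)}\le1+\bar\kappa .
\]
Let $\ell_n=\int_{I_n}\|y'\|\,ds$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:energy}, $\sum\ell_n^2\le8(1+\bar\kappa)R^2$. Clearly $V_2(y;I_n)^2\le\omega_n\ell_n$. By Lemma \ref{lem:track} we may apply Lemma \ref{lem:split} with $S=4R$, which yields
\[
V_2(y)^2\le81R^2+\Big(\sum\omega_n^2\Big)^{1/2}\Big(\sum\ell_n^2\Big)^{1/2}\le\Big(81+9\sqrt{8(1+\bar\kappa)}\Big)R^2 .
\]
As $\bar\kappa\le\kappa+\log2$, this is at most $120(1+\sqrt\kappa)R^2$. We conclude by \eqref{xy}.

(ii) The first assertion is Lemma \ref{lem:jumps}. For the second, apply that lemma with $N=2^{j^2}$ for each $j\ge1$, and then Lemma \ref{lem:sum}. We obtain a trajectory with $V_p(x)\ge2^{-j}2^{j^2/p}/8$ for all $j$ and $p$.

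It remains to prove the lower bound for $K=K(\eps)$ when $\kappa$ is finite. For $\Phi=0$ we have $x(s)=e^{-s}x(0)$, so $K\ge1$. Let $N\ge0$ be the smallest integer with $3400(N+1)^2\ge\kappa$. If $N\ge1$, Lemma \ref{lem:jumps} applies, so in all cases $N\le64K$. Hence $1+\sqrt\kappa\le1+59(N+1)\le4000K$.
\end{proof}

\noindent\textbf{Example}: For $\eps(t)=c/(t+2c\mu)$ with $c>0$, we have $\kappa=\lambda/c$. So $K(\eps)$ is of order $1+\sqrt{\lambda/c}$. For
\[
\eps(t)=\frac{\lambda}{(t+e)\log(t+e)}
\]
we have $\log(\lambda/\eps)=e^s+s$, so $\kappa=+\infty$. This second control belongs to $L^2\setminus L^1$, the model class of \cite{Ab}, and it drives every trajectory strongly to $x^*$. Yet it allows no bound on the number of large displacements.

\subsection{Optimality of the exponent}

No choice of the control lowers the exponent $2$.

\begin{thm}\label{thm:two}
For every slow control there are a continuous convex quadratic function on $\ell^2$, with a minimizer, and a trajectory such that $V_p(x)=+\infty$ for all $p<2$.
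\end{thm}

\begin{proof}
Choose $c\in\ell^2$ which belongs to no $\ell^p$ with $p<2$. Given $\sigma_j\in\,]0,1/2]$, let
\[
\Phi(w)=\frac\lambda2\sum_{j\ge1}\frac{\sigma_j}{1-\sigma_j}(w_j-c_j)^2,\qquad\text{so that}\quad G(w)_j=\sigma_j(w_j-c_j).
\]
For $y(0)=0$, the coordinates of $x$ are $c_jh_{\sigma_j}(s)$, where $h_\sigma$ is the $x$-component of the scalar trajectory with $G(w)=\sigma(w-1)$ and $y(0)=0$. For fixed $s$, $h_\sigma(s)\to0$ as $\sigma\to0$. For fixed $\sigma$, $h_\sigma(s)\to1$ as $s\to+\infty$, by Lemma \ref{lem:track}. Starting from $s_1=0$, we can therefore choose $\sigma_j$ and $s_{j+1}>s_j$ in turn so that $h_{\sigma_j}(s_j)\le1/4$ and $h_{\sigma_j}(s_{j+1})\ge3/4$. Then $\|x(s_{j+1})-x(s_j)\|\ge|c_j|/2$ for all $j$.
\end{proof}

\section{Other monotone operators}

Now $A$ is any maximal monotone operator which has a zero. In view of Theorem \ref{thm:main}(ii), we assume that $\kappa<+\infty$. The letter $L$ denotes constants which depend only on $\lambda$, $\eps$ and $p$, and which may change from line to line.

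Since no energy is available, we approximate $y$ by solutions restarted on the Tikhonov path. Put $y^0=y$. For an integer $l\ge1$, let $y^l$ be the solution of \eqref{pen} on $[l,+\infty[$ with $y^l(l)=z(l)$. Then $(y^l)'(l)=0$. By \eqref{path} all these solutions start in the invariant ball, so $\|y^l\|\le2R$.

Every solution $w$ of \eqref{pen} satisfies $w'=-(w-z)-\beta(G(w)-G(z))$, and hence $\|w-z\|'\le-\|w-z\|+\|z'\|$. Consequently, for $s\ge l\ge0$,
\begin{equation}\label{U}
\|y^l(s)-z(s)\|\le U(s):=Re^{-s}+\int_0^se^{r-s}\|z'(r)\|\,dr .
\end{equation}
Let $U_n=\sup_{I_n}U$. By Lemma \ref{lem:path} and the Cauchy--Schwarz inequality, $\big(\int_{I_i}\|z'\|\big)^2\le\bar\kappa(\rho(i+1)-\rho(i))$. Since $U_n\le Re^{-n}+\sum_{i=0}^ne^{1+i-n}\int_{I_i}\|z'\|$, Young's convolution inequality gives
\begin{equation}\label{Un}
\sum a_n^2\le\sum U_n^2\le LR^2 .
\end{equation}
So Lemma \ref{lem:split} applies with $S=LR$, and only the short increments remain to be estimated.

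We shall use two further facts. First, \eqref{contr} and \eqref{U} show that for integers $n,j\ge0$ and $l=\max(n-j,0)$,
\begin{equation}\label{approx}
\|y-y^l\|\le e^{-j}U_l\qquad\text{on }I_n .
\end{equation}
(For $l=0$ the left side vanishes.) Second, if $w$ solves \eqref{pen}, then $w'$ is locally Lipschitz continuous and $w''=-w'+\gamma(w'+w)-\beta(G(w))'$ almost everywhere. Monotonicity gives the standard inequality, which is \cite[Lemma 2.2(iii)]{BN} in another time scale,
\begin{equation}\label{vel}
\big(\|w'\|^2\big)'\le2(\gamma-1)\|w'\|^2+2\gamma\langle w,w'\rangle .
\end{equation}

\begin{thm}\label{thm:mono}
If $\kappa<+\infty$, then $V_{4+\kappa}(y)\le LR$ for every $A$ and every trajectory. Thus some $p$-variation of $x$ is finite for all maximal monotone operators with a zero if and only if $\kappa<+\infty$.
\end{thm}

\begin{proof}
For $w=y^l$, \eqref{vel} gives $(\|w'\|/\beta)'\le2R\beta'/\beta^2$. We have $w'(l)=0$ if $l\ge1$, and $\|y'(0)\|\le2R\beta(0)$. In both cases $\|w'(s)\|\le4R\beta(s)/\beta(l-1)$. Combining this with \eqref{approx}, we find that for $s<s+h$ in $I_n$ and every integer $j\ge0$,
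\[
\|y(s+h)-y(s)\|\le LR\big(e^{-j}+he^{\bar\kappa j}\big).
\]
For $j=\lfloor\log(1/h)/(1+\bar\kappa)\rfloor$ the right side is at most $LRh^{1/(1+\bar\kappa)}$. So, with $p=3+\bar\kappa$, we have $V_p(y;I_n)^p\le LR^{p-2}\omega_n^2$. Lemma \ref{lem:split} now gives $V_p(y)\le LR$. Finally $p\le4+\kappa$, and $V_p$ is nonincreasing in $p$. The converse is Theorem \ref{thm:main}(ii).
\end{proof}

Under a mild regularity assumption we can find all the admissible exponents.

\begin{thm}\label{thm:crit}
Let $\eps$ be a slow control of class $C^2$ such that $\frac{d^2}{dt^2}(1/\eps)$ is integrable, and let $k=\lim_{t\to+\infty}(-\dot\eps/\eps^2)$. For $p\ge1$ the following properties are equivalent:
\begin{itemize}
\item[(i)] $p\ge2$ and $p>\lambda k$;
\item[(ii)] there is a constant $L$ such that $V_p(y)\le LR$ for every maximal monotone operator with a zero and every trajectory;
\item[(iii)] $V_p(x)<+\infty$ for every such operator and every trajectory.
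\end{itemize}
\end{thm}

\begin{proof}
A direct computation gives $\gamma=\lambda(-\dot\eps/\eps^2)/(1-\mu\eps)$. So $\gamma$ is bounded and $C^1$, $\gamma'$ is integrable, and $\gamma\to\lambda k$. In particular $\kappa<+\infty$. By \eqref{xy}, (ii) implies (iii). Steps (a)--(c) show that (i) implies (ii), and step (d) that (iii) implies (i).

\smallskip
(a) \emph{Comparison of the norms.} Assume (i). Fix $\alpha$ with $\max(1,\lambda k)<\alpha<p$, and then $\theta\in\,]0,1[$ with $(\lambda k-1)_+<(1-\theta)(\alpha-1)$. Set
\[
D=\|z_{2\beta}\|^2-\|z_{\beta/2}\|^2,\qquad\varphi=U^2+\gamma D+\rho'+R^2|\gamma'| .
\]
The function $b\mapsto\|z_b\|^2$ is nondecreasing with values in $[0,R^2]$. Taking $\log\beta$ as the variable, we get $\int_0^{+\infty}\gamma D\,ds\le R^2\log4$. With \eqref{Un}, this gives $\int_0^{+\infty}\varphi\le LR^2$.

Let $w=y^l$. The monotonicity of $G$ at $w$ and $z_b$ reads $\langle w'+w-\frac\beta bz_b,\,w-z_b\rangle\le0$. After expansion,
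\[
\Big(1-\frac\beta b\Big)\big(\|w\|^2-\|z_b\|^2\big)+\Big(1+\frac\beta b\Big)\|w-z_b\|^2\le2\|w'\|\,\|w-z_b\| .
\]
The choice $b=2\beta$ bounds $\|w\|^2$ from above, and the choice $b=\beta/2$ bounds it from below. In both cases $\|w-z_b\|\le U+\sqrt D$, by \eqref{path} and \eqref{U}. Since $\|z_{\beta/2}\|^2\le\rho\le\|z_{2\beta}\|^2$, we obtain
\[
\big|\|w\|^2-\rho\big|\le D+4\|w'\|\big(U+\sqrt D\big).
\]
As $\gamma$ is bounded, it follows that
\begin{equation}\label{norms}
\gamma\,\big|\|w\|^2-\rho\big|\le\theta\|w'\|^2+L\varphi .
\end{equation}

\smallskip
(b) \emph{Velocity of the restarted solutions.} Let $X=\|w'\|^2-\gamma(\|w\|^2-\rho)$. By \eqref{norms}, $(1-\theta)\|w'\|^2\le X+L\varphi$. When we differentiate $X$, the last term of \eqref{vel} cancels:
\[
X'\le2(\gamma-1)\|w'\|^2+\gamma\rho'+4R^2|\gamma'|\le\frac{2(\gamma-1)_+}{1-\theta}\,X+L\varphi .
\]
The coefficient of $X$ is bounded, and is less than $2(\alpha-1)$ for large $s$. Gronwall's lemma gives, for almost every $s\ge l$,
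\begin{equation}\label{restart}
\|(y^l)'(s)\|^2\le L\varphi(s)+Le^{2(\alpha-1)(s-l)}\Big(X(l)_++\int_l^s\varphi\Big).
\end{equation}
Here $X(l)=0$ if $l\ge1$, and $X(l)\le LR^2$ if $l=0$.

\smallskip
(c) \emph{Interpolation.} Put $\psi_n=U_n^2+\int_{I_n}\varphi$ for $n\ge0$, and $\psi_n=0$ for $n<0$. Then $\psi_0\ge R^2$ and $\sum\psi_n\le LR^2$. Given $s<s+h$ in $I_n$, take
\[
j=\lfloor\alpha^{-1}\log(1/h)\rfloor,\qquad l=\max(n-j,0).
\]
By \eqref{approx}, \eqref{restart} and the Cauchy--Schwarz inequality,
\[
\|y(s+h)-y(s)\|^2\le Lh\psi_n+L\big(e^{-2j}+h^2e^{2(\alpha-1)j}\big)\sum_{i=0}^j\psi_{n-i}.
\]
Our choice of $j$ gives $h^2e^{2(\alpha-1)j}\le e^{-2j}\le e^2h^{2/p}e^{-2(1-\alpha/p)j}$. Also $h\le h^{2/p}$, because $p\ge2$. Therefore
\[
\|y(s+h)-y(s)\|^2\le Lh^{2/p}\Lambda_n,\qquad\Lambda_n:=\sum_{i\ge0}e^{-2(1-\alpha/p)i}\psi_{n-i}.
\]
Hence $V_p(y;I_n)^p\le L\Lambda_n^{p/2}$. Since $\alpha<p$, we have $\sum\Lambda_n\le LR^2$, and so $\sum\Lambda_n^{p/2}\le LR^p$. Lemma \ref{lem:split} gives (ii).

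\smallskip
(d) \emph{Necessity.} For $p<2$, (iii) fails by Theorem \ref{thm:two}. Suppose that $2\le p\le\lambda k$, and put $c=1/(\lambda k)\le1/2$. On $\HH=\mathbb C$ take $A(w)=i\lambda\nu(w-1)$, with $\nu>0$. Then $x^*=1$ and $G(w)=\sigma(w-1)$, where $\sigma=i\nu/(1+i\nu)$. Let $T(s)=\int_0^s\beta$ for $s\ge0$, and $T(s)=0$ for $s<0$. Solving \eqref{pen} with $y(0)=0$, we find
\[
1-x(s)=(1-\sigma)(1-y(s))=(1-\sigma)\int_0^{+\infty}e^{-r}e^{-\sigma(T(s)-T(s-r))}\,dr .
\]
By l'H\^opital's rule $T'/T\to1/c$, so $T(s-r)/T(s)\to e^{-r/c}$ as $s\to+\infty$. For fixed $\phi>0$ define $s_\nu(\phi)$ by $\nu T(s_\nu(\phi))=\phi$. Since $\operatorname{Re}\sigma\ge0$, dominated convergence shows that, as $\nu\to0$,
\[
1-x(s_\nu(\phi))\longrightarrow\int_0^{+\infty}e^{-r}e^{-i\phi(1-e^{-r/c})}\,dr
=c\,\phi^{-c}e^{-i\phi}\int_0^\phi e^{iu}u^{c-1}\,du=:P(\phi).
\]
The last integral tends to $\Gamma(c)e^{i\pi c/2}\ne0$ as $\phi\to+\infty$. Thus
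\[
|P((j+1)\pi)-P(j\pi)|\sim2c\,\Gamma(c)\,(j\pi)^{-c},
\]
and this sequence is not $p$-summable, since $cp\le1$. Using finitely many of the times $s_\nu(j\pi)$, we deduce that $V_p(x)\to+\infty$ as $\nu\to0$. Choose values $\nu_j$ for which the variation exceeds $4^j$. Lemma \ref{lem:sum} then gives a trajectory with $V_p(x)=+\infty$.
\end{proof}

\noindent\textbf{Example}: For $\eps(t)=\frac\lambda2(1+t)^{-r}$ with $0<r<1$, we have $k=0$, and the quadratic variation is uniformly bounded over all monotone operators. For $\eps(t)=c/(t+2c\mu)$ we have $k=1/c$. The quadratic variation is then uniformly bounded over convex functions for every $c>0$, but over monotone operators only for $c>\lambda/2$.

\section{Perspective}

The following questions are not settled here.
\begin{enumerate}
\item The trajectory in Theorem \ref{thm:main}(ii) lives in an infinite dimensional space. In $\RR^d$, is the quadratic variation for convex functions bounded in terms of $d$ and $R$ alone?
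\item Theorem \ref{thm:crit} uses the integrability of $\gamma'$. Does its estimate hold under \eqref{growth} alone, in particular at the endpoint $p=2$?
\item Selection also holds for controls which are not monotone \cite{CPS}. Which quantity replaces $\kappa$ for them?
\item What remains of Theorem \ref{thm:main} for the general viscosity term $\eps(t)\partial g(x)$ of \cite[Section 4]{Ab}? The equation for $y$ need not be a gradient system in that case.
\end{enumerate}

\end{document}
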